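\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Global Convergence of Unbalanced Sobolev Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Unbalanced Sobolev Descent (USD), the advection-reaction particle method of Mroueh and Rigotti, drives the Maximum Mean Discrepancy (MMD) to zero without any assumption on its path. The result holds for every target, every reaction strength and every regularization, from a source with a suitably positive density. It covers finite dimensional analytic features on the torus, Gaussian features on $\R^d$, all analytic kernels on the circle, and a generic class of smooth kernels on the torus of any dimension. The last two classes contain universal kernels, for which the descent converges weakly to the target. We then give rates. In finite dimension the MMD decays exponentially for almost every target. For the Gaussian kernel on $\R^d$, a discrete target and a strong enough reaction, it decays as $O(1/t)$, and this exponent is optimal. Both rates persist with finitely many particles and a fixed step size.
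\end{abstract}

\section{Introduction}

Kernel particle flows, such as Sobolev descent \cite{SD} and the MMD flow \cite{Arbel}, push a source $q_0$ toward a target $p$ along the gradient of a critic. The MMD decreases along these flows, but they have many stationary points other than $p$. Guarantees for smooth kernels and general targets therefore assume something about the unknown path, or leave a residual error \cite{Arbel,Tian}.

Unbalanced flows also create and destroy mass, which makes the spurious stationary points unstable. Chizat and Bach \cite{CB} showed that \emph{if} such a flow converges from a source with full support, then its limit is optimal. Convergence itself is the difficulty. For the Wasserstein-Fisher-Rao (WFR) flow of the MMD it is described as open in \cite{CCCF}, where a local result is obtained. It was recently proved for a likelihood that depends on finitely many moments of the measure \cite{Wang}.

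Mroueh and Rigotti \cite{USD} proposed Unbalanced Sobolev Descent (USD), whose critic is the witness function of their Sobolev-Fisher discrepancy $\SF$. Their main theorem \cite[Theorem 3]{USD} is
\begin{equation}
\tfrac12\tfrac{d}{dt}\MMD^2(p,q_t)=-\big(\MMD^2(p,q_t)-\lambda\,\SF^2(p,q_t)\big)\le 0.
\label{eq:MR}
\end{equation}
They conclude convergence, without a rate, when the descent is strict, and they secure strictness by excluding all stationary points other than $p$. We will see that on the torus this condition fails as soon as $p$ has two points in its support.

In this paper we prove that the MMD tends to zero although spurious stationary points exist (Theorem \ref{th:main}). We first show that a path which misses the target must keep moving, with length at least of order $\log T$ at time $T$. We then bound the length by replacing $q_t$ with a measure that has few atoms. For infinite dimensional kernels this replacement cannot be exact, and our main task is to control its error. Finally we give rates (Theorems \ref{th:finite} and \ref{th:discrete}) and transfer them to the particle algorithm (Corollary \ref{cor:particles}). Proofs are in Appendix \ref{app:proofs}.

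\section{Kernel Sobolev-Fisher Critic and Descent}

\subsection{The Critic}
Let $\X$ be $\R^d$ or $\T^d=(\R/2\pi\mathbb Z)^d$. Let $\Phi:\X\to\Hs$ be a feature map into a separable Hilbert space, with kernel $k(x,y)=\scal{\Phi(x)}{\Phi(y)}$. For $f\in\Hs$ write $f(x)=\scal{f}{\Phi(x)}$. Measures are finite and nonnegative, $|q|$ is the mass of $q$, and $\mathsf d_x$ is the Dirac mass at $x$. Fix $\alpha,\lambda>0$ and $\gamma\in\{0,1\}$. We assume throughout:
\begin{itemize}
\item[A1] $\Phi$ is $C^\infty$, and it is bounded together with its derivatives up to order three.
\item[A2] If $\gamma=1$ (mass conserved), $p$ and $q_0$ are probability measures. If $\gamma=0$ (mass not conserved), some $h\in\Hs$ satisfies $h(x)\ge1$ for all $x$. This can be arranged by adding a constant to $k$.
\end{itemize}
Put $\mu(q)=\int\Phi\,dq$, $\delta_q=\mu(p)-\mu(q)$, $\MMD(p,q)=\nor{\delta_q}$ and $F(q)=\frac12\nor{\delta_q}^2$. The operator $D(q)+\alpha C_\gamma(q)$ of \cite{USD} is
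$$A(q)=\int\sum_{a=1}^d\partial_a\Phi\otimes\partial_a\Phi\,dq+\alpha\Big(\int\Phi\otimes\Phi\,dq-\gamma\,\mu(q)\otimes\mu(q)\Big)\succeq0 .$$
The critic is $u_q=(A(q)+\lambda I)^{-1}\delta_q$, and $\SF^2(p,q)=\scal{u_q}{\delta_q}$. We use the centered functions
$$v_q(x)=u_q(x)-\gamma\int u_q\,dq,\qquad g_q(x)=\delta_q(x)-\gamma\int\delta_q\,dq .$$

Let $\Q$ be the set of probability measures if $\gamma=1$, and put $M=1$. If $\gamma=0$, let $\Q$ be the set of measures of mass at most $M=\nor h(\nor{\mu(p)}+\nor{\delta_{q_0}}+1)$. By A2 it then contains every $q$ with $\nor{\delta_q}\le\nor{\delta_{q_0}}+1$. For $q\in\Q$,
\begin{equation}
\int g_q\,d(p-q)=2F(q).
\label{eq:gap}
\end{equation}

\begin{definition}[Slope]
Let $\scal{\varphi}{\psi}_q=\int(\nabla\varphi\cdot\nabla\psi+\alpha\varphi\psi)\,dq$. The slope at $q\in\Q$ is
$s(q)=\nor{g_q}_q=\scal{\delta_q}{A(q)\delta_q}^{1/2}$.
\end{definition}

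\subsection{The Descent}
USD is the path $q_t=(X_t)_\#(w_tq_0)$ defined by $X_0=\mathrm{id}$, $w_0=1$ and
\begin{equation}
\dot X_t=\nabla v_{q_t}(X_t)\quad\text{(advection)},\qquad \dot w_t=\alpha\,v_{q_t}(X_t)\,w_t\quad\text{(reaction)}.
\label{eq:USD}
\end{equation}
For a discrete $q_0$ this is the particle system of \cite{USD}. In general $q_t$ solves their limit equation $\partial_tq_t=-\mathrm{div}(q_t\nabla v_{q_t})+\alpha v_{q_t}q_t$. A subscript $t$ stands for $q_t$. Constants $c,C>0$ may change from line to line. They may depend on $\Phi,p,q_0,\alpha,\lambda$, but never on time.

\begin{lemma}[Dissipation]\label{lem:basic}
System \eqref{eq:USD} has a unique global solution, and $q_t\in\Q$. For every $\psi\in C^1_b(\X)$,
\begin{equation}
\frac d{dt}\int\psi\,dq_t=\scal{\psi}{v_t}_{q_t},\qquad \dot\delta_t=-A_t(A_t+\lambda I)^{-1}\delta_t=\lambda u_t-\delta_t .
\label{eq:evol}
\end{equation}
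Moreover $s_t\to0$, and
\begin{equation}
\dot F_t\le-c\,s_t^2,\qquad \nor{\dot\delta_t}+\nor{v_t}_{q_t}+\nor{\lambda v_t-g_t}_{C^1}\le C s_t,\qquad \nor{v_t}_{C^2}\le C\nor{\delta_t}.
\label{eq:diss}
\end{equation}
\end{lemma}

\paragraph{Remark.} The condition used in \cite{USD} is $\delta_q\notin\mathrm{Null}(A(q))$, that is $s(q)>0$, for all $q\ne p$. On the torus, $F$ has a minimizer among the measures $w\mathsf d_x$ (with $w=1$ if $\gamma=1$), and the first order conditions give $s=0$ there. So the condition fails unless $p$ has this form.

\section{Convergence of Continuous Kernel USD}

We consider four classes of kernels. In the last two, $\Hs$ may be infinite dimensional.
\begin{itemize}
\item[K1] $\X=\T^d$, $\Hs=\R^m$, and $\Phi$ is real analytic.
\item[K2] $\X=\R^d$, $\Hs=\R^m$, and each feature is a constant plus a finite sum of terms $P(x)e^{-b|x-y|^2}$, with $P$ a polynomial, $b>0$ and $y\in\R^d$.
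\item[K3] $\X=\T$, and $\Phi$ extends holomorphically to a strip around the real axis, with values in the complexification of $\Hs$.
\item[K4] $\X=\T^d$, and for infinitely many $n$ there is an $\Hs$-valued trigonometric polynomial $\Phi_n$, of degree at most $n$ in each variable, with $\nor{\Phi-\Phi_n}_{C^1}<\exp(-\exp(n^{3d}))$.
\end{itemize}
We say that $q_0$ is \emph{bounded below} if $q_0\ge c\,dx$ on $\T^d$, or $q_0\ge c\,e^{-C|x|^2}dx$ on $\R^d$.

\subsection{Effect of the Reaction Step: Short Paths Reach the Target}
By time $t$ a region can only have been depleted by a factor $e^{-Ct}$. If the critic then stays almost fixed for much longer than $t$, the reaction step refills the region where it is positive. This leads to a criterion that does not require the path to converge.

\begin{proposition}[Length Criterion]\label{pro:length}
Let $\X=\T^d$, or assume K2. Then $\MMD(p,q_t)\to0$ in each of the following cases:
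\begin{itemize}
\item[(i)] $q_0$ has full support and $\int_0^\infty s_t\,dt<\infty$;
\item[(ii)] $q_0$ is bounded below and $\liminf_{T\to\infty}\frac1{\log T}\int_0^Ts_t\,dt=0$.
\end{itemize}
\end{proposition}

\subsection{Bounding the Length}
Under K1, every measure has the same embedding and slope as a measure with a bounded number of atoms. Under K3 we divide $\Phi$ by $g_q^2$, which gives such a measure up to an error $O(s(q)^2)$. That error is small enough to preserve a gradient inequality.

\begin{proposition}[Gradient Inequality]\label{pro:loj}
Assume K1 and $\tau\ge0$, or K3 and $\tau>0$. There are $\theta\in(\frac12,1)$ and $C,\rho>0$ such that $(F(q)-\tau)^\theta\le Cs(q)$ for all $q\in\Q$ with $\tau\le F(q)\le\tau+\rho$.
\end{proposition}

Under K2 and K4 we do not use a gradient inequality. We compare the descent with a simpler model whose precision depends on the time horizon.

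\begin{proposition}[Sub-logarithmic Length]\label{pro:sublog}
Under K2 or K4, $\liminf_{T\to\infty}\frac1{\log T}\int_0^Ts_t\,dt=0$.
\end{proposition}

\subsection{USD Drives the MMD to Zero}

\begin{theorem}[Global Convergence]\label{th:main}
Assume K1 or K3 with $q_0$ of full support, or K2 or K4 with $q_0$ bounded below. For every target $p$, all $\alpha,\lambda>0$ and $\gamma\in\{0,1\}$,
$$\lim_{t\to\infty}\MMD(p,q_t)=0 .$$
If $\X=\T^d$ and the kernel is universal, then $q_t\to p$ weakly.
\end{theorem}

\paragraph{Remarks.} a) The proof uses only \eqref{eq:USD}, the first identity in \eqref{eq:evol}, and \eqref{eq:diss}. These remain true if $u_q$ is replaced by $\delta_q/\lambda$, so the theorem also holds for the WFR gradient flow of the MMD. b) K4 is generic: it defines a dense $G_\delta$ subset of $C^\infty(\T^d;\Hs)$. Indeed, the condition is open for each $n$, and every trigonometric polynomial meets it for all large $n$. c) The theorem is false for $\alpha=0$ (Section \ref{sec:app}).

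\subsection{Rates in Finite Dimensional RKHS}
Let $E$ be the linear span of the vectors $\Phi(x)-\gamma\Phi(y)$. The embeddings of all admissible targets lie in the affine space $\mathcal A=\gamma\Phi(0)+E$.

\begin{theorem}[Polynomial and Exponential Rates]\label{th:finite}
Take $q_0$ as in Theorem \ref{th:main}.
\begin{itemize}
\item[(a)] Under K1, for every target there are $C,\eta>0$ with $\MMD^2(p,q_t)\le C(1+t)^{-1-\eta}$.
\item[(b)] Under K1 or K2, there is a closed Lebesgue-null set $\Sigma\subset\mathcal A$, depending only on $\Phi$ and $\gamma$, such that $\mu(p)\notin\Sigma$ implies
$$\MMD(p,q_t)\le C\exp\Big(-\frac{a}{a+\lambda}\,t\Big),$$
with $a>0$ independent of $\lambda$ and $q_0$.
\item[(c)] If $p=\sum_{i=1}^Na_i\mathsf d_{y_i}$ with $N\ge m$ and fixed weights $a_i>0$, then $\mu(p)\notin\Sigma$ for almost every $(y_1,\dots,y_N)$.
\end{itemize}
\end{theorem}

By \eqref{eq:MR}, $\MMD(p,q_t)\ge e^{-t}\MMD(p,q_0)$. The exponent in (b) therefore tends to the best possible value as $\lambda\to0$.

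\subsection{Universal Kernels and Discrete Targets}
We now allow any kernel that satisfies A1, A2 and the following form of universality, on $\R^d$ or $\T^d$.
\begin{itemize}
\item[U] Every function in $\R+C_c^\infty(\X)$ is a limit in $C^2_b(\X)$ of functions in $\Hs_\gamma=\{f(\cdot)+\gamma b: f\in\Hs,\ b\in\R\}$.
\end{itemize}
The Gaussian kernel on $\R^d$, plus a constant if $\gamma=0$, satisfies U because its RKHS contains all band-limited Schwartz functions. Our first lemma brings the descent close to the target and does not need U. The second takes over from there.

\begin{lemma}[Approach]\label{lem:approach}
Let $p'\ll q_0$ with $|p'|=|p|$ and $H_0=\int\log\frac{dp'}{dq_0}\,dp'-|p'|+|q_0|<\infty$. Let $\kappa$ bound the operator norm of the derivative of $\Phi$, and put $b=1+2\kappa^2|p|$. For all $t\ge T\ge0$,
$$\MMD^2(p,q_t)\le e^{-2T}\MMD^2(p,q_0)+4\lambda\,e^{b^2T/(2\lambda)}\Big(\frac{H_0}\alpha+\MMD^2(p,p')\Big).$$
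\end{lemma}

\begin{lemma}[Slope Near a Discrete Target]\label{lem:local}
Assume U and let $p\neq0$ have finite support. There are $c>0$ and $\Delta_0>0$, with $\Delta_0$ independent of $\alpha$ and $\lambda$, such that $s(q)\ge c\,\MMD(p,q)^{3/2}$ for all $q\in\Q$ with $\MMD(p,q)\le\Delta_0$.
\end{lemma}

\begin{theorem}[Optimal Exponent for Discrete Targets]\label{th:discrete}
Assume U. Let $p\ne0$ have finite support, let $q_0$ have full support, and let $\lambda>0$. There is $\alpha_0\ge0$ such that for all $\alpha>\alpha_0$, $q_t\to p$ weakly and
$$\MMD(p,q_t)\le\frac C{1+t},\qquad\int_0^\infty\MMD(p,q_t)\,dt=\infty .$$
If the hypotheses of Theorem \ref{th:main} also hold, one can take $\alpha_0=0$.
\end{theorem}

\section{Discrete Time USD with Finitely Many Particles}
Let $q^n_0$ be finitely supported measures converging weakly to $q_0$, of mass one if $\gamma=1$. Independent samples from $q_0/|q_0|$ with weights $|q_0|/n$ qualify almost surely. The kernel algorithm of \cite[Section 5]{USD}, with advection step $\varepsilon$ and reaction step $\alpha\varepsilon$, is
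$$q^n_{\ell+1}=(\mathrm{id}+\varepsilon\nabla v)_\#\big(e^{\alpha\varepsilon v}q^n_\ell\big),\qquad v=v_{q_\ell^n},$$
followed by normalization if $\gamma=1$.

\begin{corollary}[Exact Convergence of the Algorithm]\label{cor:particles}
In the situation of Theorem \ref{th:finite}(b), respectively Theorem \ref{th:discrete}, there are $n_0$ and $\varepsilon_0,c,C>0$ such that for all $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$ and $\ell\ge0$,
$$\MMD(p,q^n_\ell)\le Ce^{-c\varepsilon\ell},\qquad\text{respectively}\qquad \MMD(p,q_\ell^n)\le\frac{C}{1+\varepsilon\ell}.$$
\end{corollary}

Thus neither the number of particles nor the step size has to depend on the desired accuracy.

\section{Relation to Previous Work}
Table \ref{tab} in Appendix \ref{app:table} lists our guarantees. For Sobolev descent ($\alpha=0$), Tian et al.\ \cite{Tian} obtain exponential decay up to a residual, which they bound under a range condition on the path. Our limits are exactly zero at fixed $\lambda$. Recent long-time results for MMD flows concern Coulomb or energy kernels \cite{CCCF,RSW,Desai}, sources close to the target \cite{CCCF}, or energies minimized by the uniform measure \cite{LR}. The flow of \cite{Gladin} converges exponentially, with a reaction term that is not a reweighing of the particles.

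The optimality theorems of \cite{CB}, \cite[Theorem 2.2]{Chizat} and \cite{PPP} assume that the path converges. See also \cite{Rotskoff} for birth-death dynamics, and \cite{Woj}, where convergence of the first variation suffices. The invariant superlevel set in the proof of Proposition \ref{pro:length} comes from \cite{CB}. What we add is case (ii).

The closest work is that of Wang et al.\ \cite{Wang}, who prove convergence of WFR descent for the likelihood of a Gaussian mixture. They match finitely many moments and the dissipation by an atomic measure, and apply the \L ojasiewicz inequality with square roots of the weights as coordinates. Case K1 of Proposition \ref{pro:loj} is their argument applied to the MMD. Exact matching is not available under K3 and K4. Their treatment of $\R^d$ uses a reaction rate that stays away from zero at infinity, which need not hold under K2. They also show that pure transport can fail for their objective.

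Measuring length along a curve of points of least slope is an idea of Kurdyka and D'Acunto \cite{Kurdyka,DK}. The two stages of Theorem \ref{th:discrete}, and the entropy comparison in Lemma \ref{lem:approach}, follow Chizat \cite{Chizat}. His local stage needs a non-degenerate first variation at the minimizer, whereas here $g_p\equiv0$. Lemma \ref{lem:local} replaces that stage. Its test functions are in the spirit of the local analysis of over-parameterized networks by Zhou, Ge and Jin \cite{ZGJ}.

\section{Applications}\label{sec:app}

\paragraph{Periodic Kernels.} Let $k(x,y)=\sum_{\xi\in\mathbb Z^d}c_\xi\cos(\xi\cdot(x-y))$ with all $c_\xi>0$, so that U holds. For $d=1$, exponential decay of $c_\xi$ gives K3. This includes the periodic Gaussian kernel of any bandwidth. In any dimension, $c_\xi=\exp(-\exp(|\xi|^{3d+1}))$ gives K4. With these kernels USD transports the uniform distribution to every target.

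\paragraph{Gaussian Kernels on $\R^d$.} Take a Gaussian source, and a target made of $N$ independent samples from a density. Nystr\"om features of the Gaussian kernel with $m\le N$ fixed landmarks satisfy K2. The MMD then almost surely decays exponentially, for all $\alpha,\lambda>0$. For the exact Gaussian kernel, Theorem \ref{th:discrete} gives the rate $1/t$ when $\alpha$ is large.

\paragraph{The Reaction Step is Necessary.} On $\T$ take $\gamma=1$, $\Phi(x)=\cos x+\cos2x$, $p=\mathsf d_0$ and $\alpha=0$. The endpoints of the arc $I=\{\cos x\le-\frac14\}$ are critical points of $\Phi$, so $q_t(I)=q_0(I)$. Since $\Phi\le0$ on $I$ and $\Phi\le\Phi(0)=2$ everywhere, $\MMD(p,q_t)\ge2q_0(I)$ for all $t$.

\section{Conclusion}
We showed that USD reaches its target under hypotheses that can be checked before the descent starts, and we gave rates that carry over to the particle algorithm. The constants $\eta$, $\alpha_0$ and $n_0$ are not explicit, and K4 asks for a much faster spectral decay than that of standard kernels. Whether Theorem \ref{th:main} holds for every smooth kernel remains open. In particular, for the exact Gaussian kernel on $\R^d$ we prove convergence only for discrete targets and $\alpha>\alpha_0$.

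\begin{thebibliography}{99}\small
\bibitem{SD} Y. Mroueh, T. Sercu, A. Raj. Sobolev descent. AISTATS, 2019.
\bibitem{Arbel} M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. NeurIPS, 2019.
\bibitem{Tian} C. Tian, B. Sriperumbudur, A. Gretton, Z. Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884.
\bibitem{CB} L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
\bibitem{CCCF} L. Chizat, M. Colombo, R. Colombo, X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
\bibitem{Wang} X. Wang, Z. Jiang, Z. Li, M. Liu, Y. Wang, J. Yang. Convergence and global optimality of Wasserstein--Fisher--Rao descent for Gaussian mixtures. arXiv:2611.14428.
\bibitem{USD} Y. Mroueh, M. Rigotti. Unbalanced Sobolev descent. NeurIPS, 2020. arXiv:2009.14148.
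\bibitem{RSW} M. Rosenzweig, D. Slep\v cev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.
\bibitem{Desai} A. Desai, J. Liu, S. Roplekar, M. Rosenzweig. A jump-modified Wasserstein gradient flow for maximum mean discrepancy with energy kernels. arXiv:2610.29007.
\bibitem{LR} Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.
\bibitem{Gladin} E. Gladin, P. Dvurechensky, A. Mielke, J.-J. Zhu. Interaction-force transport gradient flows. NeurIPS, 2024.
\bibitem{Chizat} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. Math. Program. 194, 2022. arXiv:1907.10300.
\bibitem{PPP} R. Petit, C. Poon, G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
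\bibitem{Rotskoff} G. Rotskoff, S. Jelassi, J. Bruna, E. Vanden-Eijnden. Global convergence of neuron birth-death dynamics. arXiv:1902.01843.
\bibitem{Woj} S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530.
\bibitem{Kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48, 1998.
\bibitem{DK} D. D'Acunto, K. Kurdyka. Bounding the length of gradient trajectories. Ann. Polon. Math. 127, 2021.
\bibitem{ZGJ} M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.
\bibitem{BT} C. Bayer, J. Teichmann. The proof of Tchakaloff's theorem. Proc. Amer. Math. Soc. 134, 2006.
\bibitem{Loj} S. \L ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'equations aux d\'eriv\'ees partielles}, CNRS, 1963.
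\bibitem{Wilkie} A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9, 1996.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Renegar} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I--III. J. Symbolic Comput. 13, 1992.
\end{thebibliography}

\appendix
\begin{center}\textbf{Supplementary Material}\end{center}

\section{Summary Table}\label{app:table}
\begin{table}[ht]\centering
\begin{tabular}{llll}\toprule
Kernel & Target & Reaction & $\MMD(p,q_t)$\\\midrule
K1, K2, K3, K4 & any & $\alpha>0$ & $\to0$\\
K1 & any & $\alpha>0$ & $O(t^{-(1+\eta)/2})$\\
K1, K2 & $\mu(p)\notin\Sigma$ & $\alpha>0$ & $O(e^{-at/(a+\lambda)})$\\
U with K3 or K4 & discrete & $\alpha>0$ & $O(1/t)$\\
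U & discrete & $\alpha>\alpha_0$ & $O(1/t)$\\\bottomrule
\end{tabular}
\caption{Guarantees for USD, for all $\lambda>0$ and $\gamma\in\{0,1\}$, with sources as in the theorems.}\label{tab}
\end{table}

\section{Proofs}\label{app:proofs}

Besides Sard's theorem, we use four published results.
\begin{itemize}
\item[R1] (Carath\'eodory--Richter, see \cite{BT}.) Given a measure and $j$ integrable real functions, there is a measure with at most $j+1$ atoms that has the same mass and the same $j$ integrals.
\item[R2] (\L ojasiewicz \cite{Loj}, made uniform by compactness.) Let $f$ be analytic on a compact analytic Riemannian manifold and let $\tau\in\R$. There are $\theta\in(\frac12,1)$ and $C,\rho>0$ with $|f-\tau|^\theta\le C|\nabla f|$ wherever $|f-\tau|\le2\rho$.
\item[R3] (O-minimality \cite{Wilkie,vdD}.) A function of one variable that is definable in the real field with exponentiation is $C^1$ outside a finite set. In a definable family of subsets of $\R$, the number of connected components is bounded.
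\item[R4] (Quantifier elimination \cite[Part I, Theorem 1.2]{Renegar}.) Consider a formula with one free real variable, two quantifier blocks of at most $D$ variables each, and $P\ge2$ real polynomials of degree at most $L\ge2$. The set it defines has at most $(PL)^{C_0D^2}$ connected components, where $C_0$ is an absolute constant.
\end{itemize}

\paragraph{Atomic measures.} Let $Z_J$ be the manifold of points $z=(r_0,\dots,r_J,x_1,\dots,x_J)\in\R^{J+1}\times\X^J$ with $\sum_{i\ge0}r_i^2=M$, where we also require $r_0=0$ if $\gamma=1$. The measures $q_z=\sum_{i\ge1}r_i^2\mathsf d_{x_i}$ are the elements of $\Q$ with at most $J$ atoms. Write $g=g_{q_z}$. The derivative of $F(q_z)$ along a tangent vector $(\dot r,\dot x)$ is
$$-\sum_{i\ge1}\big(2r_i\dot r_i\,g(x_i)+r_i^2\,\nabla g(x_i)\cdot\dot x_i\big),$$
where for $\gamma=1$ we used $\sum r_i\dot r_i=0$. By Cauchy--Schwarz,
\begin{equation}
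|\nabla_zF(q_z)|\le\max(4/\alpha,M)^{1/2}\,s(q_z).
\label{eq:atoms}
\end{equation}
This holds for any $C^1$ feature map. Suppose the features span a space of dimension $m$. Apply R1 to their $m$ coordinates and to $|\nabla g_q|^2+\alpha g_q^2$. Since $g_q$ depends on $q$ only through $\mu(q)$, we get, as in \cite{Wang}:
\begin{equation}
\text{for each $q\in\Q$ there is $z\in Z_{m+2}$ with $\mu(q_z)=\mu(q)$ and $s(q_z)=s(q)$.}
\label{eq:compress}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
For $(Y,l)$ in the Banach space $C_b(\X;\R^d\times\R)$, let $q=(\mathrm{id}+Y)_\#(e^lq_0)$, normalized if $\gamma=1$, and put
$$\mathcal V(Y,l)=(\nabla v_q,\alpha v_q)\circ(\mathrm{id}+Y).$$
By A1, $\mu(q)$ and $A(q)\succeq0$ are Lipschitz functions of $(Y,l)$ on bounded sets, and hence so is $\mathcal V$. The differential equation with field $\mathcal V$ has a unique local solution starting at zero. If $\gamma=1$, the mass of $e^lq_0$ stays equal to one because $\int v_q\,dq=0$. So this equation is \eqref{eq:USD}, with $X=\mathrm{id}+Y$ and $w=e^l$.

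Differentiating $\int\psi(X_t)w_t\,dq_0$ gives the first identity in \eqref{eq:evol}. Taking $\psi=f(\cdot)$ with $f\in\Hs$ gives $\dot\delta_t=-A_tu_t$, which is the second, and also \eqref{eq:MR}. Hence $\nor{\delta_t}$ does not increase and $q_t\in\Q$. The bound $\nor{u_t}\le\nor{\delta_t}/\lambda$ gives the last estimate in \eqref{eq:diss}, and with it global existence.

The operators $A(q)$ are bounded uniformly on $\Q$. By the spectral theorem,
$$-\dot F_t\ge\frac{s_t^2}{\nor{A_t}+\lambda},\qquad\nor{v_t}_{q_t}^2=\scal{u_t}{A_tu_t}\le\frac{s_t^2}{\lambda^2},\qquad\nor{\lambda u_t-\delta_t}^2=\nor{\dot\delta_t}^2\le\frac{s_t^2}{4\lambda}.$$
This proves \eqref{eq:diss}, and shows that $s_t^2$ is integrable. The function $|\nabla g_t|^2+\alpha g_t^2$ is bounded in $C^1$ and has a bounded time derivative. By \eqref{eq:evol}, $s_t^2$ is Lipschitz in $t$. Hence $s_t\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:length}]
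Suppose that $F_t\downarrow F_\infty>0$.

\emph{Step 1: long intervals of small length.} We find intervals $I_n$ with left endpoints $t_n\to\infty$ and $\int_{I_n}s_t\,dt\to0$. In case (i), take $I_n=[n,\infty)$. In case (ii), choose $T_n\to\infty$ with $L_n=1+\int_0^{T_n}s_t\,dt=o(\log T_n)$, and define $\Gamma_n\to\infty$ by $(\log\Gamma_n)^2=\log T_n/L_n$. The interval $[\sqrt{T_n},T_n]$ contains $\lfloor\frac12L_n\log\Gamma_n\rfloor$ non-overlapping intervals of the form $[t,\Gamma_nt]$. On one of them, $I_n=[t_n,\Gamma_nt_n]$, the integral of $s_t$ is $O(1/\log\Gamma_n)$.

\emph{Step 2: the critic freezes.} The set $\{\delta_t\}$ is precompact. On the torus it lies in a continuous image of the weakly compact set $\Q$, and under K2 it is bounded in $\R^m$. Pass to a subsequence along which $\delta_{t_n}$ converges. We have $g_t=\delta_t(\cdot)-\gamma\scal{\delta_t}{\mu(p)-\delta_t}$. So \eqref{eq:diss} and $s_t\to0$ give a smooth function $g_*$ with
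$$\sup_{t\in I_n}\big(\nor{g_t-g_*}_{C^1}+\nor{\lambda v_t-g_*}_{C^1}\big)\to0 .$$
Since $|\int g_t\,dq_t|\le Cs_t$, identity \eqref{eq:gap} yields $\int g_*\,dp=2F_\infty$. Thus $\sup g_*>0$.

\emph{Step 3: the mass grows.} By Sard's theorem, pick a regular value $a\in(0,\sup g_*)$ of $g_*$. Under K2, pick it different from the limit of $g_*$ at infinity. Then $\{g_*=a\}$ is compact, so for large $n$ and $t\in I_n$ we have $\nabla v_t\cdot\nabla g_*>0$ on it. No particle can therefore leave the nonempty open set $W=\{g_*>a\}$ during $I_n$. For large $n$ we also have $v_t\ge a/(2\lambda)$ on $W$. Hence
\begin{equation}
M\ge q_t(W)\ge e^{\alpha a(t-t_n)/(2\lambda)}\,q_{t_n}(W)\qquad(t\in I_n).
\label{eq:growth}
\end{equation}
The map $X_t$ is the flow of a uniformly Lipschitz field, so it is a homeomorphism with Lipschitz constant at most $e^{Ct}$. Also $w_t\ge e^{-Ct}$. In case (i) it follows that $q_{t_n}(W)>0$, and \eqref{eq:growth} fails as $t\to\infty$.

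In case (ii), fix a ball $B(y,r)\subset W$ with $r\le1$. Then $X_t^{-1}(W)$ contains the ball of radius $re^{-Ct}$ around $X_t^{-1}(y)$. Under K2, $|x|\,|\nabla v_t(x)|$ is bounded, so $|X_t^{-1}(y)|^2\le|y|^2+Ct$. On either domain, the lower bound on $q_0$ gives $q_t(W)\ge e^{-C(1+t)}$. Since $\Gamma_n\to\infty$, \eqref{eq:growth} fails at $t=\Gamma_nt_n$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:loj}]
We claim that there are $J$ and $C$ such that for every $q\in\Q$ with $F(q)\ge\tau$, some $z\in Z_J$ satisfies
\begin{equation}
|F(q_z)-F(q)|\le Cs(q)^2,\qquad s(q_z)\le Cs(q).
\label{eq:approx}
\end{equation}
Under K1 this follows from \eqref{eq:compress}.

Assume K3 and $\tau>0$. The set $\{q\in\Q:F(q)\ge\tau\}$ is weakly compact, so it is enough to prove the claim near each of its points $q_*$. In the variable $\zeta=e^{ix}$, the map $\Phi$ and all functions $g_q$ are holomorphic on a fixed annulus around the unit circle. There $g_q$ depends continuously on $q$ for locally uniform convergence. By \eqref{eq:gap}, $g_{q_*}\not\equiv0$. Choose a smaller closed annulus $\mathbb A$, with the unit circle in its interior, such that $g_{q_*}$ has no zero on $\partial\mathbb A$. Let $\nu$ be its number of zeros in $\mathbb A$, counted with multiplicity.

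For $q$ near $q_*$, the function $g=g_q$ satisfies $|g|\ge c$ on $\partial\mathbb A$. By Rouch\'e's theorem, the multiplicities $\nu_j$ of its zeros $\zeta_j$ in $\mathbb A$ add up to $\nu$. Subtract from $\Phi/g^2$ its principal parts $\sum_{l=1}^{2\nu_j}c_{jl}(\zeta-\zeta_j)^{-l}$, whose coefficients lie in the complexification of $\Hs$. Apply Cauchy's formula on $\mathbb A$ to the difference. The principal parts contribute zero on each boundary circle, so
$$\Phi=g^2S+\sum_{j}\sum_{l=1}^{2\nu_j}c_{jl}\,\varphi_{jl},\qquad \varphi_{jl}(\zeta)=\frac{g(\zeta)^2}{(\zeta-\zeta_j)^l},\qquad S(\zeta)=\frac1{2\pi i}\oint_{\partial\mathbb A}\frac{\Phi(\xi)\,d\xi}{g(\xi)^2(\xi-\zeta)} .$$
The $2\nu$ scalar functions $\varphi_{jl}$ are holomorphic on $\mathbb A$. On the unit circle $\nor S\le C$, uniformly for $q$ near $q_*$.

Apply R1 to the real and imaginary parts of the $\varphi_{jl}$ and to $|\partial_xg|^2+\alpha g^2$. We obtain $z\in Z_{4\nu+2}$ with $\nor g_{q_z}=s(q)$, and the terms with $c_{jl}$ cancel in $\mu(q_z)-\mu(q)$. Therefore
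$$\nor{\mu(q_z)-\mu(q)}\le C\int g^2\,d(q+q_z)\le Cs(q)^2 .$$
This gives the first half of \eqref{eq:approx}. It also gives $\nor{g_{q_z}-g}_{C^1}\le Cs(q)^2$, so $s(q_z)\le s(q)+Cs(q)^2$. Since $s$ is bounded on $\Q$, the claim follows.

Now apply R2 to the analytic function $z\mapsto F(q_z)$ on $Z_J$. Let $\tau\le F(q)\le\tau+\rho$. If the error $Cs(q)^2$ in \eqref{eq:approx} exceeds $\rho$, then $s(q)$ is bounded below and the inequality is trivial. Otherwise $|F(q_z)-\tau|\le2\rho$, and R2, \eqref{eq:atoms} and \eqref{eq:approx} give
$$F(q)-\tau\le Cs(q)^{1/\theta}+Cs(q)^2\le Cs(q)^{1/\theta},$$
because $1/\theta<2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:sublog}]
Let $\tilde\Phi$ be one of the $C^1$ feature maps chosen in Step 3, with $\nor{\Phi-\tilde\Phi}_{C^1}\le\epsilon\le1$. Define $\tilde F,\tilde g,\tilde s$ from $\tilde\Phi$, keeping $p$, $\Q$ and the path $q_t$ unchanged. Put
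$$\sigma(\tau)=\inf\{\tilde s(q):q\in\Q,\ \tilde F(q)=\tau\},\qquad\Lambda=\int_0^\infty\frac{d\tau}{\sigma(\tau)},$$
with $\inf\emptyset=\infty$. Step 2 shows that $\sigma$ is definable, hence Borel. Constants in this proof do not depend on $\tilde\Phi$ or $\epsilon$.

\emph{Step 1: the length up to time $1/\epsilon$.} We have $\nor{\tilde g_t-g_t}_{C^1}\le C\epsilon$. By \eqref{eq:evol}, $\frac d{dt}\tilde F_t=-\scal{\tilde g_t}{v_t}_{q_t}$ and $\dot F_t=-\scal{g_t}{v_t}_{q_t}$. With \eqref{eq:diss} this gives constants $c_1,C_1$ such that
$$\tilde s_t\le s_t+C_1\epsilon,\qquad-\tfrac d{dt}\tilde F_t\ge c_1s_t^2-C_1\epsilon s_t .$$
Let $\beta=1/\max(\sigma,\epsilon)$ and $L=\max(1,C_1,2C_1/c_1)$.

If $s_t\ge L\epsilon$, then $-\frac d{dt}\tilde F_t\ge c_1s_t^2/2$. Also $\beta(\tilde F_t)\ge1/(2s_t)$, because $\sigma(\tilde F_t)\le\tilde s_t\le 2s_t$. If $s_t<L\epsilon$, then $-\beta(\tilde F_t)\frac d{dt}\tilde F_t\ge-C_1s_t\ge-C_1L\epsilon$. In both cases,
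$$-\beta(\tilde F_t)\,\tfrac d{dt}\tilde F_t\ge\tfrac{c_1}4s_t-C\epsilon .$$
By a change of variables, the integral of the left side over any time interval is at most $\int_0^\infty\beta\le\Lambda$. Hence
\begin{equation}
\int_0^{1/\epsilon}s_t\,dt\le C(1+\Lambda).
\label{eq:horizon}
\end{equation}

\emph{Step 2: a bound on $\Lambda$.} Embed $\T$ in $\R^2$ as the unit circle. Suppose that $Z\subset Z_J$ is a compact definable subset of $[-B,B]^D$ with two properties. First, $\tilde F(q_z)$ and $\tilde s(q_z)^2$ are definable on $Z$. Second, every pair $(\tilde F(q),\tilde s(q))$ with $q\in\Q$ is attained on $Z$.

For each value $\tau$ of $\tilde F$, let $z(\tau)$ minimize $(\tilde s(q_z)^2,z_1,\dots,z_D)$ in the lexicographic order over the compact set $\{z\in Z:\tilde F(q_z)=\tau\}$. This curve is definable, hence $C^1$ outside a finite set, and $\tilde s(q_{z(\tau)})=\sigma(\tau)$. Differentiate $\tilde F(q_{z(\tau)})=\tau$ and use \eqref{eq:atoms} to get $1\le C\sigma(\tau)|z'(\tau)|$.

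Let $\mathcal N$ bound the number of connected components of the sets $\{\tau:z_j(\tau)=y\}$, over all $j$ and $y$. For all but countably many $y$ such a set contains no interval, and so has at most $\mathcal N$ points. By the area formula,
\begin{equation}
\Lambda\le C\sum_{j=1}^D\int|z_j'(\tau)|\,d\tau=C\sum_{j=1}^D\int_{-B}^B\#\{\tau:z_j(\tau)=y\}\,dy\le CDB\mathcal N .
\label{eq:talweg}
\end{equation}

\emph{Step 3: the choice of $\tilde\Phi$.} Under K4, take $\tilde\Phi=\Phi_n$ and $\epsilon=\exp(-\exp(n^{3d}))$. The features span a space of dimension at most $(2n+1)^d$. By \eqref{eq:compress} we can take $Z=Z_J$ with $J=(2n+1)^d+2$, so $D=O(n^d)$ and $B=O(1)$. On $Z$, both $\tilde F$ and $\tilde s^2$ are polynomials of degree $O(n)$.

The condition $z_j(\tau)=y$ says that there exists $z\in Z$ at level $\tau$, with $z_j=y$, such that every $z'\in Z$ at level $\tau$ is at least as large in the above order. This formula has two quantifier blocks and $O(n^d)$ polynomials. By R4 and \eqref{eq:talweg},
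$$\Lambda\le C\exp(Cn^{2d}\log n)=o\big(\exp(n^{3d})\big)=o\big(\log(1/\epsilon)\big).$$

Under K2, fix a piecewise polynomial $C^1$ function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. For large $R$ take
$$\tilde\Phi(x)=\Phi(\infty)+\chi(|x|^2/R^2)\,\big(\Phi(x)-\Phi(\infty)\big),\qquad\epsilon=e^{-cR^2}.$$
An atom with $|x_i|>2R$ can be moved to the sphere of radius $2R$ without changing $\tilde F$ or $\tilde s$. By \eqref{eq:compress} we can take $Z=\{z\in Z_{m+2}:\max_i|x_i|\le2R\}$, so $D$ is fixed and $B=2R$. The sets $\{\tau:z_j(\tau)=y\}$ belong to one definable family, with parameters $y$, $R$ and the vector $\int\tilde\Phi\,dp\in\R^m$. By R3, $\mathcal N$ is bounded independently of $R$. Hence $\Lambda\le CR=o(\log(1/\epsilon))$.

In both cases \eqref{eq:horizon} gives the result along the times $T=1/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
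Under K2 or K4, combine Propositions \ref{pro:sublog} and \ref{pro:length}(ii).

Under K1 or K3, suppose that $F_t\downarrow\tau>0$. If $F_t=\tau$ at some time, then $s_t=0$ from that time on. Otherwise, Proposition \ref{pro:loj} and \eqref{eq:diss} give $-\frac d{dt}(F_t-\tau)^{1-\theta}\ge cs_t$ for large $t$. In both cases $\int_0^\infty s_t\,dt<\infty$, and Proposition \ref{pro:length}(i) contradicts $\tau>0$.

On the torus $\Q$ is weakly compact, and every limit point $q$ of the path has $\mu(q)=\mu(p)$. For a universal kernel this forces $q=p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
(a) By Theorem \ref{th:main}, $F_t\to0$. Proposition \ref{pro:loj} with $\tau=0$ gives $\dot F_t\le-cF_t^{2\theta}$ for large $t$. Hence $F_t\le C(1+t)^{-1/(2\theta-1)}$, and $1/(2\theta-1)>1$.

(b) We may assume $E\ne\{0\}$. Let $\bar\X$ be $\T^d$ under K1. Under K2 let it be the one-point compactification of $\R^d$, to which $\Phi$ and its derivatives extend continuously. In this proof measures live on $\bar\X$, and have mass one if $\gamma=1$. We have $\delta_q\in E$ and $A(q)E\subset E$. Define
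$$\Sigma=\{\mu(q):A(q)\text{ is singular on }E\}.$$
This set does not depend on $\alpha>0$. By A2, measures with bounded embeddings have bounded mass, so $\Sigma$ is closed by weak compactness.

To see that $\Sigma$ is null, let $A(q)f=0$ with $f\in E\setminus\{0\}$, and put $\bar f=f(\cdot)-\gamma\int f\,dq$. Then $\int(|\nabla\bar f|^2+\alpha\bar f^2)\,dq=0$. Apply R1 to this integrand and to $\Phi$. We get
$$\mu(q)=G(r,x):=r_\infty^2\Phi(\infty)+\sum_{i=1}^{m+2}r_i^2\Phi(x_i),\qquad x_i\in\X,$$
where $\bar f$ and $\nabla\bar f$ vanish at all atoms of positive weight. The first term is absent under K1. Here $r$ ranges over a Euclidean space if $\gamma=0$, and over its unit sphere if $\gamma=1$. The computation before \eqref{eq:atoms} shows that $f$ is orthogonal to the range of the differential of $G$ at $(r,x)$. So $\Sigma$ consists of critical values of the smooth map $G$ into $\mathcal A$, and is null by Sard's theorem.

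Let $\mu(p)\notin\Sigma$. By compactness there are $a,\Delta_0>0$, independent of $\lambda$ and $q_0$, such that
\begin{equation}
A(q)\succeq aI\ \text{ on $E$, and so }\ s(q)^2\ge2aF(q),\qquad\text{whenever }\nor{\delta_q}\le\Delta_0 .
\label{eq:PL}
\end{equation}
By Theorem \ref{th:main} the path enters this region. From then on \eqref{eq:evol} gives $\dot F_t\le-\frac{2a}{a+\lambda}F_t$.

(c) Since $\X$ is connected, the derivatives $\partial_j\Phi(x)$ span the same space $E_1$ as the differences $\Phi(x)-\Phi(x')$. As $N\ge m$, we can choose $y=(y_1,\dots,y_N)$ so that the derivatives at these points span $E_1$.

If $\gamma=1$ then $E=E_1$. The analytic map $y\mapsto\sum a_i\Phi(y_i)\in\mathcal A$ is a submersion at one point, hence almost everywhere. So the preimage of the null set $\Sigma$ is null.

If $\gamma=0$ then $E=E_1+\R\sum a_i\Phi(y_i)$, and the same argument applies to $(b,y)\mapsto b\sum a_i\Phi(y_i)$ with $b>0$. Since $\Sigma$ is a cone, its preimage has the form $(0,\infty)\times Y$. Thus $Y$ is null.
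\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approach}]
Let $p'_t=(X_t)_\#p'$, and define
$$H_t=\int\log\frac{dp'}{w_t\,dq_0}\,dp'-|p'|+|q_t|\ge0,\qquad \Delta_t=\MMD(p,p')+\kappa^2|p|\int_0^t\nor{u_r}\,dr .$$
Particles move at speed at most $\kappa\nor{u_t}$, so $\MMD(p,p_t')\le\Delta_t$. By \eqref{eq:USD},
$$\dot H_t/\alpha=-\int v_t\,d(p'_t-q_t)=-\scal{u_t}{\mu(p'_t)-\mu(q_t)}\le-\SF_t^2+\nor{u_t}\Delta_t .$$
For $\gamma=1$ the second equality uses $|p_t'|=|q_t|$. Put $L_t=H_t/\alpha+\Delta_t^2\geq0$. Since $\lambda\nor{u_t}^2\le\SF_t^2$, Young's inequality gives
$$\dot L_t\le-\SF_t^2+b\nor{u_t}\Delta_t\le-\tfrac12\SF_t^2+\tfrac{b^2}{2\lambda}L_t .$$
Hence $\int_0^T\SF_t^2\,dt\le2e^{b^2T/(2\lambda)}L_0$. By \eqref{eq:MR}, $\nor{\delta_T}^2\le e^{-2T}\nor{\delta_0}^2+2\lambda\int_0^T\SF_t^2\,dt$. Finally $\nor{\delta_t}\le\nor{\delta_T}$ for $t\ge T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
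Changing $\alpha$ changes $s$ by a bounded factor, and $s$ does not involve $\lambda$. So we may take $\alpha=1$. Write $p=\sum a_i\mathsf d_{y_i}$ with distinct $y_i$ and $a_i>0$. Let $\Delta=\MMD(p,q)\le1$ and $g=g_q$, so that $\nor g_{C^3}\le C\Delta$. Put $\omega(x)=\min(1,\min_i|x-y_i|^2)$ and $V=\int\omega\,dq$.

\emph{Step 1: $q$ is concentrated near the atoms.} Consider the linear map that sends $f\in\Hs_\gamma$ to its values and gradients at the $y_i$. By U it has dense range in a finite dimensional space, so it has a linear right inverse. Any $\psi\in\R+C_c^\infty$ can therefore be approximated in $C^2_b$ by elements of $\Hs_\gamma$ with the same values and gradients as $\psi$ at the $y_i$. In particular, some $f_\psi\in\Hs_\gamma$ satisfies $|f_\psi-\psi|\le\omega/2$. It follows that
\begin{equation}
\Big|\int\psi\,d(q-p)\Big|\le C_\psi\Delta+V/2 .
\label{eq:test}
\end{equation}
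Choose $\psi\ge\omega$ vanishing at every $y_i$. This gives $V\le C\Delta$.

Let $B_i=B(y_i,\rho)$, with $\rho\le1$ so small that these balls are disjoint. Only constants written $C_\rho$ depend on $\rho$. The functions $1_{B_i}$ and $(x-y_i)1_{B_i}$ differ from smooth compactly supported functions by at most $C_\rho\,\omega$. So \eqref{eq:test} gives
$$|q(B_i)-a_i|+\Big|\int_{B_i}(x-y_i)\,dq\Big|\le C_\rho\Delta .$$
For small $\Delta$ we thus have $q(B_i)\ge a_i/2$. Average the inequality
$|g(y_i)|+|\nabla g(y_i)|\le|g(x)|+|\nabla g(x)|+C\Delta|x-y_i|$
over $B_i$ with respect to $q$. With $s=s(q)$, this gives
$$|g(y_i)|+|\nabla g(y_i)|\le C(s+\Delta^{3/2}).$$

\emph{Step 2: the slope.} By \eqref{eq:gap},
$$\Delta^2=\sum_i\big(a_i-q(B_i)\big)g(y_i)+\sum_i\int_{B_i}\big(g(y_i)-g(x)\big)\,dq-\int_{\X\setminus\bigcup_iB_i}g\,dq .$$
The first term is at most $C_\rho\Delta(s+\Delta^{3/2})$. The last is at most $s\sqrt V/\rho$ in absolute value. For the middle term we use the trapezoid rule,
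$$g(y_i)-g(x)=-\tfrac12\big(\nabla g(x)+\nabla g(y_i)\big)\cdot(x-y_i)+O\big(\Delta|x-y_i|^3\big).$$
It bounds that term by $\frac12s\sqrt V+C_\rho\Delta(s+\Delta^{3/2})+C\rho\Delta V$. Altogether,
$$\Delta^2\le C_\rho\big(s\Delta^{1/2}+\Delta^{5/2}\big)+C\rho\Delta^2 .$$
Fix $\rho$ with $C\rho\le\frac14$. Then take $\Delta_0$ small enough for Step 1 and for $C_\rho\Delta_0^{1/2}\le\frac14$. We obtain $\Delta^{3/2}\le2C_\rho s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:discrete}]
Take $\Delta_0$ from Lemma \ref{lem:local}. In Lemma \ref{lem:approach} use
$$p'=\sum_ia_i\,\frac{q_0|_{B(y_i,r)}}{q_0(B(y_i,r))}.$$
Then $H_0<\infty$, and $\MMD(p,p')\to0$ as $r\to0$. Choose first $T$ large, then $r$ small, then $\alpha_0$ large, so that $\MMD(p,q_t)\le\Delta_0$ for $t\ge T$ and $\alpha>\alpha_0$. Under the hypotheses of Theorem \ref{th:main}, such a time $T$ exists for every $\alpha>0$.

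After time $T$, Lemma \ref{lem:local} and \eqref{eq:diss} give $\dot F_t\le-cF_t^{3/2}$. Hence $F_t\le C(1+t)^{-2}$. By U and the bound on the mass, $\int\psi\,dq_t\to\int\psi\,dp$ for all $\psi\in\R+C_c^\infty$. This implies weak convergence.

Suppose that $\int_0^\infty\nor{\delta_t}\,dt<\infty$. By \eqref{eq:diss}, $\int_0^\infty\nor{v_t}_{C^2}\,dt<\infty$. Then $X_t$ converges uniformly to a bi-Lipschitz map $X_\infty$, and $w_t$ converges uniformly to a positive function $w_\infty$. So $p=(X_\infty)_\#(w_\infty q_0)$. This forces $q_0$ to have finite support, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:particles}]
Let $q\in\Q$, let $q^+$ be the next iterate, and let $\varepsilon\le1$. Expand $e^{\alpha\varepsilon v}\Phi(x+\varepsilon\nabla v)$ to first order in $\varepsilon$. The remainder is $O(\varepsilon^2(|\nabla v|^2+v^2))$. If $\gamma=1$, the normalizing constant is $1+O(\varepsilon^2\nor v_q^2)$. The spectral bounds in the proof of Lemma \ref{lem:basic} hold on all of $\Q$. They give
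$$\mu(q^+)=\mu(q)+\varepsilon A(q)u_q+O\big(\varepsilon^2s(q)^2\big),\qquad F(q^+)\le F(q)-(c\varepsilon-C\varepsilon^2)\,s(q)^2 .$$
For small $\varepsilon$ and large $n$, the iterates therefore stay in $\Q$ and satisfy $F(q^+)\le F(q)-c\varepsilon s(q)^2$.

Take $\Delta_0$ from \eqref{eq:PL}, respectively Lemma \ref{lem:local}, and choose $T$ with $\MMD(p,q_T)\le\Delta_0/2$. Let $\mathcal V_n$ be the field in the proof of Lemma \ref{lem:basic} with $q_0^n$ in place of $q_0$. The algorithm is the Euler scheme for $\mathcal V_n$. These fields are Lipschitz on bounded sets, uniformly in $n$. They converge pointwise to $\mathcal V$, because $\mu$ and $A$ are built from integrals of bounded continuous functions with values in $\Hs$ or in the Hilbert--Schmidt operators. By equicontinuity, the convergence is uniform along the exact solution on $[0,T]$. The discrete Gr\"onwall inequality then gives
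$$\MMD\big(p,q^n_{\lfloor T/\varepsilon\rfloor}\big)\to\MMD(p,q_T)\qquad\text{as }(n,\varepsilon)\to(\infty,0).$$

So for $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, all iterates from step $\lfloor T/\varepsilon\rfloor$ on have $\MMD\le\Delta_0$. They satisfy $F(q^+)\le(1-c\varepsilon)F(q)$, respectively $F(q^+)\le F(q)-c\varepsilon F(q)^{3/2}$. In the second case $F^{-1/2}$ increases by at least $c\varepsilon/2$ at each step, as long as $F>0$. Both rates follow.
\end{proof}

\end{document}
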